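\documentclass[11pt]{article}

\usepackage[in]{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
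\newcommand{\Th}{\boldsymbol{\theta}}
\newcommand{\Eta}{\boldsymbol{\eta}}
\newcommand{\Ze}{\boldsymbol{\zeta}}
\newcommand{\Sg}{\boldsymbol{\Sigma}}
\newcommand{\Gm}{\boldsymbol{\Gamma}}
\newcommand{\Dl}{\boldsymbol{\Delta}}
\newcommand{\eorc}{e_{\mathrm{orc}}}
\newcommand{\emin}{e_{\mathrm{min}}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\cone}{cone}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{corr}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{A Short Analysis of Alternating Estimation for\\ Structured High-Dimensional Multi-Response Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the theorem of Chen and Banerjee that alternating estimation (AltEst) for structured multi-response linear models converges linearly to an error level close to that of an oracle who knows the noise covariance. We give a short proof for arbitrary norms and sub-Gaussian designs, whose only probabilistic imports are the scalar inequalities of Hoeffding and Bernstein. One relative-error bound for averages of positive semidefinite matrices handles both steps of the algorithm. It controls the covariance step however poor the current iterate is, so the iterates need not be kept near the truth. The one supremum bound that we need is proved in full, without majorizing measures. The argument also dispenses with one of the original sample size conditions and weakens another.
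\end{abstract}

\section{Introduction}
\label{sec:intro}

Multi-response linear models describe several outputs that are measured together and disturbed by correlated noise. It has been known since the work on seemingly unrelated regressions \cite{zell62} that estimating this correlation can improve the estimate of the coefficients. We study the model
\begin{equation}
\label{eq:model}
\by_i = \bX_i \Th^* + \Eta_i, \qquad \Eta_i \sim \cN(\mathbf{0}, \Sg_*),
\end{equation}
in which the designs $\bX_i \in \R^{m\times p}$ are i.i.d.\ copies of a centered matrix $\bX$, and the noise vectors are independent of each other and of the designs. Both $\Th^* \in \R^p$ and $\Sg_* \succ 0$ are unknown. The dimension $p$ may exceed the sample size, and the structure of $\Th^*$ is expressed by a norm $\|\cdot\|$.

A natural method is to update $\Th$ and $\Sg$ in turn. Rothman, Levina and Zhu \cite{rolz10} did so for sparse models, and Jain and Tewari \cite{jate15} proved finite-sample bounds for unstructured and sparse coefficients. Chen and Banerjee \cite{chba16} reached arbitrary norms with their \emph{alternating estimation} (AltEst) procedure, which updates $\Th$ by the generalized Dantzig selector (GDS) \cite{cata07,chcb14} and uses fresh samples in each step. Their main result \cite[Theorem 3]{chba16} says that the error converges linearly to a level close to the oracle error. Its proof draws on generic chaining and the majorizing measure theorem \cite{tala87}, a theorem on quadratic empirical processes \cite{mept07}, Gaussian concentration, and a bound for sample covariance matrices \cite{vers12}. Later work treats alternating minimization without resampling, again by generic chaining \cite{chba18}, and joint estimation with a structured precision matrix \cite{lvcl21}. Those papers concern other algorithms, and we know of no other proof of the AltEst theorem.

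In this paper we prove that theorem at full strength without quoting any of these tools. We keep the outer scheme of \cite{chba16}: bound the GDS error by a factor $\xi(\Sg)$ that depends on the input covariance, bound $\xi(\hat\Sg)$ by the previous error, and iterate. The work inside this scheme is reduced in three ways.

First, both steps are instances of \emph{one lemma}, which says that an average of i.i.d.\ positive semidefinite matrices is close to its mean in relative error. Its hypothesis is preserved under sums, even of dependent matrices. It therefore applies directly to $\bX^T\Sg^{-1}\bX$, whereas \cite{chba16} bounds one empirical process for each eigenvector of $\Sg$ and then compares the widths of $m$ distorted cones by a further chaining argument. Our proof of the lemma adapts the increment argument of Schechtman \cite{sche06} and of Liaw, Mehrabian, Plan and Vershynin \cite{lmpv17}. We shorten it by adding $1$ under a square root, after which no denominator can be small.

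Second, we compare the sample covariance of the residuals with \emph{its own mean} rather than measuring its deviation in the scale of $\Sg_*$. The required sample size then does not depend on the current iterate. This removes the analysis of the first iterate, the induction that keeps later iterates in range, and the sample size condition that supports this induction.

Third, the only supremum bound left is Talagrand's sub-Gaussian comparison inequality \cite{tala87}, and we prove it directly, with tails, by a telescoping sum and Jensen's inequality. The method here is borrowed from recent work. Following Liu \cite{liu25} and van Handel \cite{vanh25}, Zadik \cite{zadi26} proved the majorizing measure theorem by writing Gaussian width as an integrated estimation error; Pathak and Zhivotovskiy \cite{pazh26} independently found a closely related identity. Khribch and Ch\'erief-Abdellatif \cite{khch26} then proved the comparison inequality by revealing the maximizer through Gaussian noise and paying for each level with information, in the spirit of \cite{asav18}. Our argument is a short dyadic variant of theirs.

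Section \ref{sec:alg} recalls the algorithm. Section \ref{sec:analysis} states the two lemmas, the guarantee for each step, and the main theorem. The supplement contains complete proofs.

\section{The Alternating Estimation Procedure}
\label{sec:alg}

Let $\|\cdot\|_*$ be the dual norm of $\|\cdot\|$. Given a covariance $\Sg \succ 0$ and $n$ observations, the GDS returns
\begin{equation}
\label{eq:gds}
\hat\Th \in \argmin_{\Th\in\R^p} \|\Th\| \quad \text{s.t.} \quad \Big\| \frac1n \sum_{i=1}^n \bX_i^T \Sg^{-1} (\bX_i\Th - \by_i) \Big\|_* \le \gamma_n ,
\end{equation}
with ties broken by any measurable rule. Given a coefficient vector $\Th$ and $n$ observations, the covariance step returns
\begin{equation}
\label{eq:cov}
\hat\Sg = \frac1n \sum_{i=1}^n (\by_i - \bX_i\Th)(\by_i - \bX_i\Th)^T .
\end{equation}
Algorithm \ref{alg:altest} alternates these steps on independent datasets. It is well defined for $n \ge m$. Indeed, any solution of the normal equations is feasible in \eqref{eq:gds}, and $\hat\Sg$ is almost surely invertible because the residuals have a density.

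\begin{algorithm}[hbt]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\caption{AltEst with resampling \cite{chba16}}
\label{alg:altest}
\begin{algorithmic}[1]
\REQUIRE Independent datasets $\cD_1,\dots,\cD_{2T}$, each of $n$ observations from \eqref{eq:model}
\STATE $\hat\Sg_0 \leftarrow \bI$
\FOR{$t=1,\dots,T$}
\STATE $\hat\Th_t \leftarrow$ output of \eqref{eq:gds} on $\cD_{2t-1}$, with $\Sg=\hat\Sg_{t-1}$ and $\gamma_n$ as in \eqref{eq:gamma}
\STATE $\hat\Sg_t \leftarrow$ output of \eqref{eq:cov} on $\cD_{2t}$, with $\Th=\hat\Th_t$
\ENDFOR
\RETURN $\hat\Th_T$
\end{algorithmic}
\end{algorithm}

\section{Statistical Guarantees}
\label{sec:analysis}

We begin with the assumptions and two general lemmas, then treat the two steps of the algorithm, and finally combine them. For $\alpha = 1,2$, let $\|Y\|_{\psi_\alpha} = \inf\{t>0 : \E\exp(|Y|^\alpha/t^\alpha) \le 2\}$. The moment version of the $\psi_2$-norm used in \cite{chba16} is equivalent to this one, so the choice affects only absolute constants. The $\psi_2$-norm of a standard Gaussian variable is $\kappa_0=\sqrt{8/3}$. The letters $c, c_0, C_0, C_1, \dots$ denote positive absolute constants.

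\begin{defn}[Sub-Gaussian Design]
The matrix $\bX$ is sub-Gaussian with parameters $\kappa$ and $0<\mu_{\min}\le\mu_{\max}$ if, for all unit vectors $\bu\in\R^m$ and $\bv\in\R^p$,
\begin{equation}
\label{eq:design}
\|\bu^T\bX\bv\|_{\psi_2}^2 \le \kappa^2\, \E(\bu^T\bX\bv)^2, \qquad \mu_{\min} \le \E(\bu^T\bX\bv)^2 \le \mu_{\max}.
\end{equation}
\end{defn}

This is \cite[Definition 1]{chba16} in scalar form, and we assume it throughout. It forces $\kappa\ge1$.

\begin{defn}[Geometric Measures]
The Gaussian width of $\cT\subseteq\R^d$ is $w(\cT)=\E\sup_{\bv\in\cT}\langle\bg,\bv\rangle$, where $\bg\sim\cN(\mathbf 0,\bI)$. We write $\cB$ for the unit ball of $\|\cdot\|$, and set
\[
\rho=\sup_{\bv\in\cB}\|\bv\|_2, \qquad
\cA=\cone\{\bv : \|\Th^*+\bv\|\le\|\Th^*\|\}\cap\Sp^{p-1}, \qquad
\Psi=\sup_{\bv\in\cA}\|\bv\| .
\]
If $\Th^*=\mathbf 0$, then $\cA$ is empty and we put $w(\cA)=\Psi=0$.
\end{defn}

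The first lemma is Talagrand's comparison inequality in tail form. The process need not be centered.

\begin{lemm}
\label{lem:sup}
Let $\cT\subset\R^d$ lie in the Euclidean ball of radius $R>0$ about the origin, and fix $\bv_0\in\cT$. Let $(Z_{\bv})_{\bv\in\cT}$ have continuous paths and satisfy $\|Z_{\bu}-Z_{\bv}\|_{\psi_2}\le\sigma\|\bu-\bv\|_2$ for all $\bu,\bv\in\cT$. For every $\ell>0$, with probability at least $1-2e^{-\ell}$,
\[
\sup_{\bv\in\cT}|Z_{\bv}-Z_{\bv_0}| \le 15\,\sigma\big(w(\cT)+R\sqrt\ell\big).
\]
\end{lemm}

The second lemma is the relative-error bound that serves both steps of the algorithm.

\begin{lemm}
\label{lem:rel}
Let $\bM$ be a random positive semidefinite $d\times d$ matrix whose mean $\Gm\succ0$ has condition number at most $\chi$. Suppose that, for some $K\ge1$,
\begin{equation}
\label{eq:psi1}
\|\bv^T\bM\bv\|_{\psi_1}\le K\,\bv^T\Gm\bv \qquad \text{for all } \bv\in\R^d .
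\end{equation}
Let $\hat\Gm$ be the average of $n$ independent copies of $\bM$, let $\cT\subseteq\Sp^{d-1}$, and let $\ell>0$. If
\[
C_0K\sqrt{\chi/n}\,\big(w(\cT)+\sqrt\ell\big)\le\epsilon\le1,
\]
then with probability at least $1-4e^{-\ell}$ we have $|\bv^T(\hat\Gm-\Gm)\bv|\le\epsilon\,\bv^T\Gm\bv$ for all $\bv\in\cT$.
\end{lemm}

From now on we fix $C_0\ge1$ as in Lemma \ref{lem:rel}, and put $C_2=(64C_0)^2$ and $C_3=24C_0$.

\subsection{The Coefficient Step}
\label{sec:coef}

Let $C_1$ be any sufficiently large constant. As in \cite{chba16}, the tuning parameter for the input covariance $\Sg$ is
\begin{equation}
\label{eq:gamma}
\gamma_n=\frac{C_1}{4}\,\kappa\sqrt{\frac{\mu_{\max}\tr(\Sg^{-1}\Sg_*\Sg^{-1})}{n}}\;w(\cB),
\end{equation}
and the error is described by
\[
\xi(\Sg)=\frac{\sqrt{\tr(\Sg^{-1}\Sg_*\Sg^{-1})}}{\tr(\Sg^{-1})},
\qquad
\eorc=C_1\kappa\,\frac{\sqrt{\mu_{\max}}}{\mu_{\min}}\cdot\frac{\xi(\Sg_*)\,\Psi\,w(\cB)}{\sqrt n}.
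\]
We abbreviate $p_{\cB}=2\exp\big(-c_0C_1^2\,w^2(\cB)/\rho^2\big)$, where $c_0$ does not depend on $C_1$.

\begin{theo}
\label{the:gds}
Fix $\Sg\succ0$ and $\ell>0$, and suppose that
\begin{equation}
\label{eq:n}
n\ge C_2\,\kappa^4\,\frac{\mu_{\max}}{\mu_{\min}}\,\big(w^2(\cA)+\ell\big).
\end{equation}
With probability at least $1-5e^{-\ell}-p_{\cB}$, the estimate \eqref{eq:gds} satisfies
$\|\hat\Th-\Th^*\|_2\le\eorc\cdot\xi(\Sg)/\xi(\Sg_*)$.
\end{theo}

\subsection{The Covariance Step}
\label{sec:cov}

By Theorem \ref{the:gds}, the only feature of $\hat\Sg$ that matters is $\xi(\hat\Sg)$, so we bound it directly.

\begin{theo}
\label{the:cov}
Fix any $\Th\in\R^p$, and let $\ell\ge m$ and $n\ge C_2\kappa^4\ell$. With probability at least $1-4e^{-\ell}$, the estimate \eqref{eq:cov} satisfies
\[
\frac{\xi(\hat\Sg)}{\xi(\Sg_*)}\le1+C_3\sqrt{\frac\ell n}+2\sqrt{\frac{\mu_{\max}}{\lambda_{\min}(\Sg_*)}}\;\|\Th-\Th^*\|_2 .
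\]
\end{theo}

\noindent\textbf{Remark:} The sample size in the corresponding results \cite[Theorem 2 and Lemma 7]{chba16} grows like $\|\Th-\Th^*\|_2^4$ and depends on the condition number of $\Sg_*$. Here it depends on neither, so Theorem \ref{the:cov} applies to every iterate with nothing to check.

\subsection{Error Bound for the Iterates}
\label{sec:main}

The two steps combine into an affine recursion for the error, with slope
\[
q=2\,\eorc\sqrt{\mu_{\max}/\lambda_{\min}(\Sg_*)} .
\]

\begin{theo}
\label{the:main}
Suppose that \eqref{eq:n} holds for some $\ell\ge m$, and that $q<1$. Take any $\delta\ge C_3\sqrt{\ell/n}$ and put $\emin=\eorc(1+\delta)/(1-q)$. With probability at least $1-(T-1)(9e^{-\ell}+p_{\cB})$, the output of Algorithm \ref{alg:altest} satisfies
\begin{equation}
\label{eq:main}
\|\hat\Th_T-\Th^*\|_2\le\emin+q^{T-1}\big(\|\hat\Th_1-\Th^*\|_2-\emin\big).
\end{equation}
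\end{theo}

The theorem of Chen and Banerjee is the case in which $\ell$ is a constant multiple of $m$.

\begin{corr}[{\cite[Theorem 3]{chba16}}]
\label{cor:cb}
Fix $L\ge1$, and let $C,C'$ be sufficiently large in terms of $L$ alone. Suppose that $n\ge C'\kappa_0^2\kappa^4\frac{\mu_{\max}}{\mu_{\min}}(w(\cA)+3)^2$ and
\begin{equation}
\label{eq:cb}
\begin{split}
n\ge C^4m\cdot\max\Bigg\{\,&4\bigg(\kappa_0+\frac{C_1}{C^2}\sqrt{\frac{\lambda_{\min}(\Sg_*)}{\lambda_{\max}^2(\Sg_*)}}\,\frac{\Psi\,w(\cB)}{m}\bigg)^4,\quad
\kappa^4\bigg(\frac{\lambda_{\max}(\Sg_*)\mu_{\max}}{\lambda_{\min}(\Sg_*)\mu_{\min}}\bigg)^2,\\
&\bigg(\frac{2C_1\kappa\mu_{\max}}{C^2\mu_{\min}}\cdot\frac{\xi(\Sg_*)\,\Psi\,w(\cB)}{\sqrt{m\,\lambda_{\min}(\Sg_*)}}\bigg)^2\Bigg\}.
\end{split}
\end{equation}
Then, with probability at least $1-(T-1)(9e^{-Lm}+p_{\cB})$, the bound \eqref{eq:main} holds with
\[
\emin=\eorc\cdot\frac{1+2C\kappa_0(m/n)^{1/4}}{1-2\eorc\sqrt{\mu_{\max}/\lambda_{\min}(\Sg_*)}} .
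\]
\end{corr}

\noindent\textbf{Remark:} The statement in \cite{chba16} leaves the probability implicit. In its proof, the failure probability of each iteration includes one term exponentially small in $m$ and one exponentially small in $w^2(\cB)/\rho^2$, with unspecified constants. Since $L$ and $C_1$ may be any large constants, Corollary \ref{cor:cb} gives at least the same confidence. Theorem \ref{the:main} gives somewhat more. It drops the first entry of \eqref{eq:cb}, weakens the second to $n\gtrsim m\kappa^4\mu_{\max}/\mu_{\min}$, and replaces $(m/n)^{1/4}$ by $(m/n)^{1/2}$. It also does not need $\Sg_*$ to have unit diagonal. Table \ref{tab:compare} compares the two proofs.

\begin{table}[hbt]
\centering
\small
\begin{tabular}{p{0.2\linewidth}p{0.46\linewidth}p{0.24\linewidth}}
\toprule
Task & Proof in \cite{chba16} & Proof here\\
\midrule
Suprema & Generic chaining and the majorizing measure theorem, both quoted & Lemma \ref{lem:sup}, proved\\
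Restricted eigenvalue & A theorem of \cite{mept07} for each eigenvector of $\Sg$, a union bound, and a comparison of widths & Lemma \ref{lem:rel}, proved\\
Size of the noise & Gaussian concentration for Lipschitz functions & Markov's inequality\\
Covariance & A theorem of \cite{vers12}, for $\Th$ close enough to $\Th^*$ & Lemma \ref{lem:rel} again, any $\Th$\\
Range of the iterates & A bound for $\hat\Th_1$ and an induction & Not needed\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\end{table}

\newpage
\noindent{\LARGE\textbf{Supplementary Material}}
\appendix

\section{Preliminaries}

\subsection{Scalar Inequalities}

By definition, $\|Y^2\|_{\psi_1}=\|Y\|_{\psi_2}^2$. Integrating the tail shows that if $\PP(|Y|>bt)\le2e^{-t^2}$ for all $t>0$, then $\|Y\|_{\psi_2}\le2b$. We quote two textbook inequalities for independent real random variables $Y_1,\dots,Y_n$ \cite[Sections 2.6--2.8]{vers18}.

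\medskip
\noindent\textbf{Hoeffding's inequality:} If the $Y_i$ are centered, then $\|\sum_iY_i\|_{\psi_2}^2\le C_4^2\sum_i\|Y_i\|_{\psi_2}^2$.

\medskip
\noindent\textbf{Bernstein's inequality:} If $\|Y_i\|_{\psi_1}\le K$ for all $i$, then for every $t>0$,
\[
\PP\Big(\Big|\frac1n\sum_{i=1}^n(Y_i-\E Y_i)\Big|>Kt\Big)\le2e^{-cn\min(t,t^2)} .
\]

\subsection{Proof of Lemma \ref{lem:sup}}

\begin{proof}
By scaling we may take $\sigma=1$. By continuity of paths we may take $\cT$ finite, exhausting a countable dense subset by finite sets that contain $\bv_0$. Let $\bv^\star$ maximize $|Z_{\bv}-Z_{\bv_0}|$; here and below, ties are broken by a fixed ordering of $\cT$. Put $B=w(\cT)+R\sqrt\ell$, and suppose for a contradiction that the event $H=\{|Z_{\bv^\star}-Z_{\bv_0}|>15B\}$ has probability greater than $2e^{-\ell}$. Write $\E_H$ for expectation conditional on $H$.

We observe $\bv^\star$ with increasing precision. Let $s_k=2^k\sqrt\ell/R$ for $k\ge0$, and let $\bg_1,\bg_2,\dots$ be independent standard Gaussian vectors, independent of $Z$. For $k\ge1$ define
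\[
\Ze_k=s_k\bv^\star+\bg_k,\qquad \bv_k=\text{the point of $\cT$ nearest to }\Ze_k/s_k .
\]
Let $D_k=\E_H\|\bv_k-\bv^\star\|_2^2$ for $k\ge0$, and let $S=\sum_{k\ge0}s_kD_k$.

\medskip
\noindent\emph{Step 1: the width bounds the errors.} This is a dyadic form of \cite[Proposition 2.3]{zadi26}. For $s>0$, let
\[
f(s)=\E_H\max_{\bv\in\cT}\Big\{\langle\bg_k,\bv\rangle-\frac s2\|\bv-\bv^\star\|_2^2\Big\},
\]
which does not depend on $k$. Dropping the penalty gives $f\le w(\cT)$, and trying $\bv=\bv^\star$ gives $f\ge0$. At $s=s_k$ the maximum is attained by $\bv_k$, as one sees by expanding $\|\bv-\Ze_k/s_k\|_2^2$. Trying the same point at $s=s_{k-1}=s_k/2$ gives $f(s_{k-1})\ge f(s_k)+s_kD_k/4$. We sum over $k\ge1$ and use $D_0\le4R^2$ to get
\begin{equation}
\label{eq:S}
S\le4R\sqrt\ell+4w(\cT)=4B .
\end{equation}
In particular $\sum_k\|\bv_k-\bv^\star\|_2^2<\infty$ almost surely on $H$. As $\cT$ is finite, $\bv_k=\bv^\star$ for all large $k$.

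\medskip
\noindent\emph{Step 2: the errors bound the increments.} Let $U_k=(Z_{\bv_k}-Z_{\bv_{k-1}})^2/\|\bv_k-\bv_{k-1}\|_2^2$, with $0/0=0$. Consider a second law $Q$ for $(Z,\Ze_1,\dots,\Ze_k)$. Under $Q$, the process $Z$ has its unconditioned law and $\Ze_j=s_j\bv_{j-1}+\bg_j$, where $\bv_j$ is the same function of $\Ze_j$ as before. The points $\bv_j$ are then independent of $Z$, so $\E_Qe^{U_k}\le2$ by hypothesis. The actual law given $H$ has density
\[
\Lambda_k=\frac{\mathbf 1_H}{\PP(H)}\prod_{j=1}^k\exp\Big(\tfrac12\|\Ze_j-s_j\bv_{j-1}\|_2^2-\tfrac12\|\Ze_j-s_j\bv^\star\|_2^2\Big)
\]
with respect to $Q$. Under the actual law, the $j$-th exponent equals $s_j\langle\bg_j,\bv^\star-\bv_{j-1}\rangle+\frac12s_j^2\|\bv^\star-\bv_{j-1}\|_2^2$. Its mean is $\frac12s_j^2D_{j-1}$, because $\bg_j$ is independent of $(Z,\bv_{j-1})$. Jensen's inequality gives
\[
\E_H[U_k-\log\Lambda_k]\le\log\E_H[e^{U_k}/\Lambda_k]\le\log\E_Qe^{U_k}\le\log2 .
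\]
Since $\log(2/\PP(H))\le\ell$, it follows that $\E_HU_k\le\ell+\frac12\sum_{j=1}^ks_j^2D_{j-1}$. Using $\sum_{k\ge j}1/s_k=2/s_j$, we obtain
\begin{equation}
\label{eq:U}
\sum_{k\ge1}\frac{\E_HU_k}{s_k}\le\frac{\ell}{s_0}+\sum_{j\ge1}s_jD_{j-1}=R\sqrt\ell+2S .
\end{equation}

\noindent\emph{Step 3: summation.} By the AM--GM inequality, $|Z_{\bv_k}-Z_{\bv_{k-1}}|\le U_k/s_k+s_k\|\bv_k-\bv_{k-1}\|_2^2/4$. Also $\E_H\|\bv_k-\bv_{k-1}\|_2^2\le2D_k+2D_{k-1}$. Hence \eqref{eq:S} and \eqref{eq:U} give
\[
\E_H|Z_{\bv^\star}-Z_{\bv_0}|\le\sum_{k\ge1}\E_H|Z_{\bv_k}-Z_{\bv_{k-1}}|\le R\sqrt\ell+2S+\tfrac32S\le15B,
\]
which contradicts the definition of $H$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:rel}}

\begin{proof}
We may assume that $\cT$ is nonempty. Put $\bM'=\Gm^{-1/2}\bM\Gm^{-1/2}$ and $\bN=\Gm^{-1/2}\hat\Gm\Gm^{-1/2}$. Since $\bM'\succeq0$, we have $|\ba^T\bM'\bb|\le\frac12(\ba^T\bM'\ba+\bb^T\bM'\bb)$. For $\ba,\bb$ in the Euclidean unit ball, \eqref{eq:psi1} thus gives $\|\ba^T\bM'\bb\|_{\psi_1}\le K$, and Bernstein's inequality yields
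\begin{equation}
\label{eq:bern}
\PP\big(|\ba^T(\bN-\bI)\bb|>Kt\big)\le2e^{-cn\min(t,t^2)} .
\end{equation}

Define $F(\ba)=\sqrt{1+\ba^T\bN\ba}$. For distinct unit vectors $\ba,\bb$ and $\be=(\ba-\bb)/\|\ba-\bb\|_2$,
\begin{equation}
\label{eq:min}
\frac{|F(\ba)-F(\bb)|}{\|\ba-\bb\|_2}\le\min\bigg\{\Big|\be^T(\bN-\bI)\frac{\ba+\bb}{2}\Big|,\ \sqrt{\be^T\bN\be}\bigg\}.
\end{equation}
The first bound holds because $F(\ba)^2-F(\bb)^2=(\ba-\bb)^T(\bN-\bI)(\ba+\bb)$ and $F(\ba)+F(\bb)\ge2$. The second is the triangle inequality, since $F(\ba)$ is the length of the vector $(1,\bN^{1/2}\ba)$.

The left side of \eqref{eq:min} exceeds $2Kt$ with probability at most $2e^{-cnt^2}$, for every $t>0$. For $t\le1$, apply \eqref{eq:bern} to the first bound. For $t>1$, the second bound forces $\be^T(\bN-\bI)\be>4K^2t^2-1\ge Kt^2$, and we apply \eqref{eq:bern} with $t^2$ in place of $t$. Therefore
\[
\|F(\ba)-F(\bb)\|_{\psi_2}\le\frac{4K}{\sqrt{cn}}\,\|\ba-\bb\|_2 .
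\]

For a unit vector $\bv$, let $\ba_{\bv}=\Gm^{1/2}\bv/\|\Gm^{1/2}\bv\|_2$ and $Z_{\bv}=F(\ba_{\bv})$. We have
\[
\|\ba_{\bu}-\ba_{\bv}\|_2\le\frac{2\|\Gm^{1/2}(\bu-\bv)\|_2}{\|\Gm^{1/2}\bu\|_2}\le2\sqrt\chi\,\|\bu-\bv\|_2,
\]
so Lemma \ref{lem:sup} applies to $Z$ on $\cT$, with $R=1$, $\sigma=8K\sqrt{\chi/(cn)}$ and any fixed $\bv_0\in\cT$. Take $C_0\ge500/\sqrt c$. The hypothesis on $\epsilon$ then gives $\ell\le cn$, so \eqref{eq:bern} shows that $|Z_{\bv_0}-\sqrt2|\le|Z_{\bv_0}^2-2|\le K\sqrt{\ell/(cn)}$ with probability at least $1-2e^{-\ell}$. Altogether, with probability at least $1-4e^{-\ell}$,
\[
\sup_{\bv\in\cT}|Z_{\bv}-\sqrt2|\le121K\sqrt{\frac{\chi}{cn}}\,\big(w(\cT)+\sqrt\ell\big)\le\frac\epsilon4 .
\]
On this event, every $\bv\in\cT$ satisfies
\[
\bigg|\frac{\bv^T\hat\Gm\bv}{\bv^T\Gm\bv}-1\bigg|=|Z_{\bv}^2-2|\le\frac\epsilon4\Big(2\sqrt2+\frac14\Big)\le\epsilon . \qedhere
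\]
\end{proof}

\section{Proofs for Section \ref{sec:coef}}

\subsection{Proof of Theorem \ref{the:gds}}

\begin{proof}
Write $\bW=\Sg^{-1}$, $V=\tr(\bW\Sg_*\bW)$ and $\hat\Gm=\frac1n\sum_i\bX_i^T\bW\bX_i$.

\medskip
\noindent\emph{Restricted eigenvalue.} Let $\bM=\bX^T\bW\bX$, and let $\bu_1,\dots,\bu_m$ be the columns of $\bW^{1/2}$. Then $\bv^T\bM\bv=\sum_j(\bu_j^T\bX\bv)^2$ and $\sum_j\|\bu_j\|_2^2=\tr\bW$. By \eqref{eq:design} and the triangle inequality for $\|\cdot\|_{\psi_1}$, condition \eqref{eq:psi1} holds with $K=\kappa^2$. Also by \eqref{eq:design}, the eigenvalues of $\E\bM$ lie between $\mu_{\min}\tr\bW$ and $\mu_{\max}\tr\bW$. Under \eqref{eq:n}, Lemma \ref{lem:rel} applies with $\cT=\cA$, $\chi=\mu_{\max}/\mu_{\min}$ and $\epsilon=1/2$. So, with probability at least $1-4e^{-\ell}$,
\begin{equation}
\label{eq:re}
\bv^T\hat\Gm\bv\ge\tfrac12\mu_{\min}\tr\bW\qquad\text{for all }\bv\in\cA .
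\end{equation}

\noindent\emph{Feasibility of $\Th^*$.} The variable $\|\bW\Eta_i\|_2^2/V$ is a convex combination of squares of standard Gaussian variables. By convexity, $\E\exp(\|\bW\Eta_i\|_2^2/(4V))\le\sqrt2$. Markov's inequality shows that $\sum_i\|\bW\Eta_i\|_2^2\le4nV$, except with probability at most $(\sqrt2/e)^n\le e^{-n/2}\le e^{-\ell}$.

As in \cite{chba16}, condition on such noise vectors and consider $Z_{\bv}=\frac1n\sum_i(\bW\Eta_i)^T\bX_i\bv$. By Hoeffding's inequality and \eqref{eq:design}, this process satisfies the hypothesis of Lemma \ref{lem:sup} with $\sigma=2C_4\kappa\sqrt{\mu_{\max}V/n}$. Let $\beta=C_1/(240C_4)$, which is at least $1$ for large $C_1$. Apply the lemma with $\cT=\cB$, $\bv_0=\mathbf 0$, $R=\rho$, and $\beta^2w^2(\cB)/\rho^2$ in place of $\ell$. Except with probability $p_{\cB}$, where $c_0=(240C_4)^{-2}$, we get
\begin{equation}
\label{eq:feas}
\Big\|\frac1n\sum_{i=1}^n\bX_i^T\bW\Eta_i\Big\|_*=\sup_{\bv\in\cB}Z_{\bv}\le30\beta\sigma\,w(\cB)=\gamma_n .
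\end{equation}

\noindent\emph{Conclusion.} We finish with the standard GDS argument \cite{chcb14}. Suppose that \eqref{eq:re} and \eqref{eq:feas} hold and that $\bh=\hat\Th-\Th^*$ is nonzero. Both $\hat\Th$ and $\Th^*$ are feasible, so $\|\hat\Gm\bh\|_*\le2\gamma_n$. Moreover $\|\hat\Th\|\le\|\Th^*\|$, so $\bh/\|\bh\|_2\in\cA$. Hence
\[
\tfrac12\mu_{\min}\tr(\bW)\,\|\bh\|_2^2\le\bh^T\hat\Gm\bh\le2\gamma_n\|\bh\|\le2\gamma_n\Psi\|\bh\|_2 .
\]
Thus $\|\bh\|_2\le4\gamma_n\Psi/(\mu_{\min}\tr\bW)=\eorc\,\xi(\Sg)/\xi(\Sg_*)$.
\end{proof}

\section{Proofs for Section \ref{sec:cov}}

\subsection{Proof of Theorem \ref{the:cov}}

\begin{proof}
Let $\bh=\Th^*-\Th$ and $a=\sqrt{\mu_{\max}/\lambda_{\min}(\Sg_*)}\,\|\bh\|_2$. The residuals in \eqref{eq:cov} are independent copies of $\br=\Eta+\bX\bh$. Their covariance is $\bS=\Sg_*+\Dl$, where $\Dl=\E[\bX\bh\bh^T\bX^T]$. By \eqref{eq:design}, $0\preceq\Dl\preceq a^2\Sg_*$. Hence
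\[
\Sg_*\preceq\bS\preceq(1+a^2)\Sg_*,\qquad\Dl\preceq\min(1,a^2)\,\bS\preceq\min(1,a)\,\bS .
\]
For every $\bu\in\R^m$ it follows that
\[
\|\bu^T\br\|_{\psi_2}^2\le2\kappa_0^2\,\bu^T\Sg_*\bu+2\kappa^2\,\bu^T\Dl\bu\le K\,\bu^T\bS\bu,
\qquad K=6+2\kappa^2\min(1,a).
\]
So $\bM=\bS^{-1/2}\br\br^T\bS^{-1/2}$ has mean $\bI$ and satisfies \eqref{eq:psi1}. Put $\epsilon=2C_0K\sqrt{\ell/n}$. Since $\kappa^2\sqrt{\ell/n}\le1/(64C_0)$, the two bounds $K\le8\kappa^2$ and $K\le6+2\kappa^2a$ give
\begin{equation}
\label{eq:eps}
\epsilon\le\tfrac14,\qquad\epsilon\le12C_0\sqrt{\ell/n}+a/16 .
\end{equation}
As $w(\Sp^{m-1})\le\sqrt m\le\sqrt\ell$, Lemma \ref{lem:rel} applies with $\cT=\Sp^{m-1}$ and $\chi=1$. With probability at least $1-4e^{-\ell}$ it gives $(1-\epsilon)\bS\preceq\hat\Sg\preceq(1+\epsilon)\bS$, and therefore
\[
(1-\epsilon)\,\Sg_*\preceq\hat\Sg\preceq(1+\epsilon)(1+a^2)\,\Sg_* .
\]
The left inequality gives $\hat\Sg^{-1}\Sg_*\hat\Sg^{-1}\preceq\hat\Sg^{-1}/(1-\epsilon)$. Inverting the right one bounds $\tr\hat\Sg^{-1}$ from below. Since $\xi^2(\Sg_*)=1/\tr\Sg_*^{-1}$, we obtain
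\[
\xi^2(\hat\Sg)\le\frac1{(1-\epsilon)\tr\hat\Sg^{-1}}\le\frac{1+\epsilon}{1-\epsilon}\,(1+a^2)\,\xi^2(\Sg_*) .
\]
Taking square roots and using \eqref{eq:eps},
\[
\frac{\xi(\hat\Sg)}{\xi(\Sg_*)}\le(1+2\epsilon)(1+a)\le1+2\epsilon+\tfrac32a\le1+C_3\sqrt{\ell/n}+2a . \qedhere
\]
\end{proof}

\section{Proofs for Section \ref{sec:main}}

\subsection{Proof of Theorem \ref{the:main}}

\begin{proof}
Let $e_t=\|\hat\Th_t-\Th^*\|_2$. The dataset $\cD_{2t}$ is independent of $\hat\Th_t$, and $\cD_{2t+1}$ is independent of $\hat\Sg_t$. Conditionally on the earlier data, we may therefore apply Theorem \ref{the:cov} with $\Th=\hat\Th_t$ and Theorem \ref{the:gds} with $\Sg=\hat\Sg_t$; condition \eqref{eq:n} covers both. By a union bound, with the stated probability,
\begin{equation}
\label{eq:rec}
e_{t+1}\le\eorc\,\frac{\xi(\hat\Sg_t)}{\xi(\Sg_*)}\le\eorc(1+\delta)+q\,e_t\qquad(1\le t<T).
\end{equation}
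Since $\eorc(1+\delta)=(1-q)\emin$, this says that $e_{t+1}-\emin\le q(e_t-\emin)$, and \eqref{eq:main} follows.
\end{proof}

\subsection{Proof of Corollary \ref{cor:cb}}

\begin{proof}
Take $\ell=Lm$, and let $C'\ge2C_2$, $C^4\ge2C_2L$ and $C\ge C_3\sqrt L$. The second entry of \eqref{eq:cb} gives $n\ge2C_2\kappa^4(\mu_{\max}/\mu_{\min})\ell$. Together with the condition on $w(\cA)$, this yields \eqref{eq:n}. In particular $m\le n$, so $\delta=2C\kappa_0(m/n)^{1/4}$ is at least $C_3\sqrt{\ell/n}$. The third entry of \eqref{eq:cb} is exactly the condition $q\le1$. For $q<1$ the claim is now Theorem \ref{the:main}.

At $q=1$ the quantity $\emin$ is undefined, and the right side of \eqref{eq:main} is to be read as its limit $e_1+(T-1)\eorc(1+\delta)$. This bound follows from \eqref{eq:rec}, whose derivation did not use $q<1$.
\end{proof}

\end{document}
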